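# How many polynomial features can be concentrated? Hanson–Wright constants, coding bounds, and kernel ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-asymptotic deterministic equivalents for kernel ridge regression (KRR) depend on the constant in a Hanson–Wright inequality for the eigenfunctions of the kernel. For $m$ suitably chosen spherical harmonics in dimension $d$, Misiakiewicz and Saeed bound this constant by $\widetilde O(\sqrt{m/d})$. We ask how small it can be for $m$ orthonormal polynomials of degree $k$.

We determine the optimal order on the hypercube, up to an additive logarithm, and for holomorphic polynomials on the complex sphere. The answer jumps at the classical Singleton bound in the first case and at the quantum Singleton bound in the second. The critical numbers of features for a bounded constant are $d^{(k+\lceil k/3\rceil)/2}$ and $d^{(k+\lceil k/5\rceil)/2}$. On the real sphere the critical number lies between these two, which settles the degrees $2$, $3$ and $6$. For $k\ge 6$, our construction is polynomially better than a uniformly random space of harmonics.

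We also show that the constant measures the accuracy of the deterministic equivalent. Up to a logarithm and an additive constant, its square is the worst case, over kernels with the given features and over sample sizes $n$, of $n$ times the bias of the predicted Bayes risk.

## 1 Introduction

### 1.1 Background

Let $u$ be a random covariate and let $z=z(u)\in\mathbb R^m$ list an orthonormal basis of a space $V$ of functions of $u$. The kernels with features in $V$ are $K_\Sigma(u,u')=z(u)^{\mathsf T}\Sigma z(u')$, with $\Sigma\succeq0$. Suppose that KRR with ridge parameter $\lambda$ is trained on $n$ samples with labels $\langle\beta_*,z\rangle+\varepsilon$ and noise variance $\sigma^2$. The deterministic equivalent of its test error is
$$
\mathsf R_n=\frac{\lambda_*^2\langle\beta_*,(\Sigma+\lambda_*)^{-2}\beta_*\rangle+\sigma^2}{1-\frac1n\operatorname{Tr}\Sigma^2(\Sigma+\lambda_*)^{-2}},
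\qquad n-\frac{\lambda}{\lambda_*}=\operatorname{Tr}\Sigma(\Sigma+\lambda_*)^{-1}. \tag{1}
$$

Extending work of Cheng and Montanari [CM22], Misiakiewicz and Saeed [MS24] proved that (1) has relative error $\widetilde O(\varphi_1/\sqrt n)$ under hypercontractivity and spectral conditions. Here $\varphi_1$ is the constant in the Hanson–Wright inequality
$$
\mathbb P\big(|z^{\mathsf T}Az-\operatorname{Tr}A|\ge t\,\varphi_1\|A\|_F\big)\le C\exp(-ct^{1/\beta}),\qquad A\succeq 0. \tag{2}
$$

### 1.2 The Hanson–Wright constant of polynomial features

The two examples of [MS24] behave very differently. *Concentrated features*, such as independent Gaussian coordinates, have $\varphi_1=O(1)$. For the spherical harmonics up to a given degree, the bound is $\varphi_1=\widetilde O(\sqrt{m/d})$. Proposition 12 of that paper shows that the same bound holds for a suitable selection of $m\ge d$ harmonics of one degree.

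This bound is polylogarithmic only when $m$ is about $d$, a size that linear features already reach. It leads to the following question.

> How small can $\varphi_1$ be for $m$ orthonormal polynomials of degree $k$ in $d$ variables? In particular, how many of them can form a vector of concentrated features?

### 1.3 Summary of main results

**Optimal constants.** Let $\Phi(m)$ be the smallest possible constant, with $k$ fixed and $m=d^s$, $0<s<k$. If $(k-s)/q$ is not an integer, we prove that
$$
1+\Phi(m)^2\asymp 1+\frac{m^2}{d^{\,k+1+\lfloor (k-s)/q\rfloor}},
$$
with $q=1$ on the hypercube, up to a logarithm, and $q=2$ on the complex sphere. On the real sphere, the upper bound holds with $q=2$ and the lower bound with $q=1$.

**Concentrated features.** In particular, there are $cd^{3k/5}$ orthonormal real spherical harmonics of degree $k$ that satisfy (2) with $\varphi_1=O(1)$. No family of more than $Cd^{(2k+1)/3}$ polynomials of degree at most $k$ does so. We do not close the gap on the real sphere for general $k$. Remark 2 explains the obstacle.

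**Accuracy of the deterministic equivalent.** We show that the squared Hanson–Wright constant governs the worst-case bias of (1), from above and from below. The bounds on $\Phi$ thus describe how large a polynomial feature space can be if the bias is to remain $O(1/n)$ for all its kernels.

**Organization.** Section 2 states the bounds on $\Phi$, and Section 3 gives their consequences for KRR. Section 4 outlines the proofs and treats the hypercube construction. The remaining proofs are in the appendices.

### 1.4 Related literature

Concentration of quadratic forms is a standard hypothesis for sample covariance matrices with dependent coordinates [BZ08], including in recent quantitative work [Lou21, MM26]. It has been verified for full spaces of monomials [BVZ21] and of harmonics [Mis22]. To our knowledge, [MS24, Proposition 12] is the best earlier bound for a chosen subspace of harmonics. Yaskov [Yas16] showed that a form of this hypothesis is necessary for the Marchenko–Pastur law. The lower bound in Theorem 2 is a quantitative relative of his result.

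For monomials on the hypercube, the question concerns repeated symmetric differences in a set system. Lefmann, Pudlák and Savický [LPS97] showed that the largest system of sets of size at most $k$ with no repetition has size between $cd^{2k/3}$ and $Cd^{(k+\lceil k/3\rceil)/2}$. Our hypercube construction is a deletion argument of the kind used for that problem. The new point there is a matching bound for all spaces of polynomials.

On the sphere we borrow two ideas from quantum coding. The complex lower bound adapts the purity proof of the quantum Singleton bound [KL97, Rai99]; see [HG20] for the link with highly entangled subspaces. The construction starts from the greedy choice of mutually distant code vectors, as in [KLV00]. Distance alone is not enough here, because the errors that the code fails to detect must also be controlled. For those we use estimates of the type found in the study of quantum expanders [Pis14]. Uniformly random subspaces are highly entangled [HLW06] and are good approximate codes [MTW25], but they are not optimal for our problem.

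## 2 Optimal concentration of polynomial features

### 2.1 Setting and definitions

Fix $k\ge2$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$. The dimension $d$ exceeds a constant depending on $k$. For matrices, $\|\cdot\|$ is the operator norm.

The covariate $u$ is uniform on one of three domains, each with a class of *admissible* functions:

- the hypercube $\{\pm1\}^d$, with real polynomials of degree at most $k$;
- the real sphere $\{u\in\mathbb R^d:|u|^2=d\}$, with real polynomials of degree at most $k$;
- the complex sphere $\{u\in\mathbb C^d:|u|^2=d\}$, with homogeneous holomorphic polynomials of degree $k$.

**Definition 1** (Hanson–Wright constant). For a space $V$ of admissible functions with orthonormal basis $z$, let
$$
\varphi(V)^2=\sup\big\{\operatorname{Var}(z^*Az):A=A^*,\ \|A\|_F=1\big\}.
$$
We write $\Phi_{\rm cube}(m)$, $\Phi_{\mathbb R}(m)$ and $\Phi_{\mathbb C}(m)$ for the minimum of $\varphi(V)$ over spaces of dimension $m$ on the three domains.

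On these domains, a polynomial of degree $\ell$ satisfies $\|f\|_{L^p}\le(p-1)^{\ell/2}\|f\|_{L^2}$ for $p\ge2$ [Bon70, Bec92]. Hence (2) holds with $\beta=k$ and $\varphi_1=\max(1,\varphi(V))$. Conversely, integrating (2) bounds $\varphi(V)$ by a multiple of $\varphi_1$.

### 2.2 The main theorem

**Theorem 1** (Optimal Hanson–Wright constants).

*(a) Upper bounds. Let $j\ge0$ be an integer. Then*
$$
\begin{aligned}
m\le c\,d^{k-2j}&\ \Longrightarrow\ \Phi_{\mathbb R}(m)^2,\ \Phi_{\mathbb C}(m)^2\le C\Big(1+\frac{m^2}{d^{k+j+1}}\Big),\\
m\le c\,d^{k-j}&\ \Longrightarrow\ \Phi_{\rm cube}(m)^2\le C\Big(\log d+\frac{m^2}{d^{k+j+1}}\Big).
\end{aligned}
$$
*On the real sphere, the bound is attained by spherical harmonics of degree $k$. On the hypercube, $\log d$ can be replaced by $1+1/\epsilon$ if $m^2\le d^{k+j+1-\epsilon}$ and $d\ge d_0(k,\epsilon)$.*

*(b) Lower bounds. Let $1\le j\le k$ be an integer. Then*
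$$
\begin{aligned}
m\ge C\,d^{k-2j}&\ \Longrightarrow\ \Phi_{\mathbb C}(m)^2\ge c\,\frac{m^2}{d^{k+j}},\\
m\ge C\,d^{k-j}&\ \Longrightarrow\ \Phi_{\mathbb R}(m)^2,\ \Phi_{\rm cube}(m)^2\ge c\,\frac{m^2}{d^{k+j}}.
\end{aligned}
$$

We note two consequences.

- On the real sphere, $\Phi_{\mathbb R}(m)\asymp m/d^{(k+1)/2}$ for every $k$ when $Cd^{k-1}\le m\le cd^k$. This is smaller than $\sqrt{m/d}$ by the factor $\sqrt{m/d^k}$.
- The optimum has jumps. If $1\le j<k/5$, then $\Phi_{\mathbb C}(m)^2$ grows by a factor of order $d$ between $m=cd^{k-2j}$ and $m=Cd^{k-2j}$.

### 2.3 Critical exponents

Let $s_*$ be the supremum of those $s$ for which $\Phi(\lceil d^s\rceil)$ stays bounded as $d\to\infty$.

**Corollary 1** (Number of concentrated features).
$$
s_*^{\mathbb C}=\frac{k+\lceil k/5\rceil}{2}\ \le\ s_*^{\mathbb R}\ \le\ s_*^{\rm cube}=\frac{k+\lceil k/3\rceil}{2}.
$$
*In particular, $s_*^{\mathbb R}$ equals $3/2$, $2$ and $4$ for $k=2$, $3$ and $6$.*

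*Proof.* For $q\in\{1,2\}$, set $J=\lceil k/(2q+1)\rceil$. Then $k-qJ\le(k+J)/2\le k-q(J-1)$. Apply part (a) with $j=J-1$ and part (b) with $j=J$. ∎

**Remark 1** (Random spaces). By duality, $\varphi(V)$ is the supremum of $\|\mathbb E[h\,zz^{\mathsf T}]\|_F$ over centered functions $h$ of unit norm. For the full space of degree-$k$ harmonics, Theorem 1(b) gives an $h$ for which this matrix $T$ has $\|T\|_F^2\gtrsim d^{k-1}$. It is traceless because $|z|^2$ is constant. In a uniformly random basis, its off-diagonal entries therefore have mean square $\asymp\|T\|_F^2/d^{2k}$. A uniformly random subspace of dimension $m\ge2$ thus has $\mathbb E\varphi(V)^2\gtrsim m^2/d^{k+1}$. This diverges beyond the exponent $(k+1)/2$, which is smaller than $s_*^{\mathbb R}$ for all $k\ge6$.

**Remark 2** (The gap on the real sphere). The complex lower bound uses that the variance of a quadratic form controls all partial traces of the associated tensor. Over $\mathbb R$, it controls only their symmetrizations (Lemma 1). For $j=1$, the exact version of the resulting constraint is an identity that writes a product of two sums of squares as a sum of $N$ squares of bilinear forms. With $m$ and $d$ variables, the Hermitian version forces $N\ge md$. The real version does not, as quaternion multiplication shows. Finding the least $N$ is Hurwitz's problem [Sha00].

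## 3 Consequences for kernel ridge regression

Let $V$ be an admissible space of dimension $m$ on the hypercube or the real sphere. Consider a kernel $K_\Sigma$ with $0<\operatorname{Tr}\Sigma\le\lambda$. Draw the target from the prior $\beta_*\sim\mathsf N(0,\sigma^2\Sigma/\lambda)$, for which KRR is the Bayes estimator under Gaussian noise. Averaging over the target and the data, define
$$
e_n(\Sigma,\lambda)=\frac{\mathbb E\,\mathcal R_{\rm test}}{\mathbb E\,\mathsf R_n}-1,\qquad
\mathsf{Bias}(V)=\sup_{n,\Sigma,\lambda}\ n\,|e_n(\Sigma,\lambda)|.
$$

**Theorem 2** (Worst-case bias of the deterministic equivalent).
$$
\frac{c\,\varphi(V)^2}{1+\log m}-C\ \le\ \mathsf{Bias}(V)\ \le\ C\big(1+\varphi(V)^2\big).
$$

For the lower bound we take $\Sigma$ proportional to a projection of rank $n$. The error then has a definite sign: when the left side is positive, (1) underestimates the risk.

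**Corollary 2** (Kernels with polynomial features).

*(a) There is a space $V$ of real spherical harmonics of degree $k$, with dimension at least $cd^{(k+\lceil k/5\rceil)/2}$, such that $\mathsf{Bias}(V)\le C$. Every kernel with features in $V$ satisfies the concentrated-features assumption of [MS24] with $\beta=k$.*

*(b) Let $s>(k+\lceil k/3\rceil)/2$. For large $d$, every admissible space of dimension at least $d^s$ on the hypercube or the real sphere has $\mathsf{Bias}(V)\ge c\,d^{2s-k-\lceil k/3\rceil}/\log d$.*

This follows from Theorems 1 and 2, with the choices of $j$ made in Corollary 1. By part (a), the $\widetilde O(n^{-1/2})$ guarantee of [MS24, Corollary 1] applies, under its conditions on the spectrum and the noise, to nonlinear kernels on the sphere of rank $cd^{3k/5}$.

## 4 Outline of the proofs

### 4.1 Proof strategy

A quadratic form in homogeneous degree-$k$ features splits into components of degrees $0,2,\dots,2k$. For a random space, the component of degree $2i\ge2$ contributes about $m^2/d^{k+i}$ to $\varphi^2$, up to a bounded term. The low degrees dominate. We remove the components with $i\le j$ by making the features a code of distance $j+1$, while keeping the others at their random size.

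On the spheres we choose the features one at a time. Each is a Gaussian vector orthogonal to the images of the earlier ones under all operators acting on $j$ tensor factors. This excludes at most $md^{2j}$ dimensions out of order $d^k$. The conditioning distorts the partial traces of the covariance, and we restore them exactly by a Neumann series. The covariance stays below twice the isotropic one, so Jensen's inequality reduces all remaining estimates to independent Gaussian vectors. Appendix A gives the details.

The lower bounds are rank arguments (Appendix B). Theorem 2 follows from a leave-one-out identity whose error terms are covariances of quadratic forms (Appendix C).

### 4.2 The case of the hypercube

*Proof of Theorem 1(a) on the hypercube.* Select each $k$-subset of $[d]$ independently with probability $p=8m/\binom dk$. By Chebyshev's inequality, at least $2m$ sets are selected with probability at least $3/4$.

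Delete a selected set $I$ if another selected set $I'$ has $|I\setminus I'|\le j$. The expected number of deletions is at most $8m\cdot Cd^jp\le m/4$, provided that $c$ is small. So, with probability at least $1/2$, at least $m$ sets remain. Keep $m$ of them and set $z_I=\prod_{a\in I}u_a$.

Let $N(R)$ count the ordered pairs of retained sets with $I\triangle I'=R$. Then
$$
\operatorname{Var}(z^{\mathsf T}Az)=\sum_{R\ne\emptyset}\Big(\sum_{I\triangle I'=R}A_{II'}\Big)^2\le\max_{R\neq\emptyset} N(R)\,\|A\|_F^2 .
$$
By the deletion step, $N(R)=0$ unless $|R|=2i$ with $i>j$. Fix such an $R$ and a splitting into halves $R_1,R_2$. The number of selected pairs $(R_1\cup T,R_2\cup T)$ with $T\cap R=\emptyset$ is binomial, with mean $\mu\le d^{k-i}p^2\lesssim m^2/d^{k+j+1}$.

This count is at least an integer $x$ with probability at most $\mu^x$, and at most $2^{-x}$ if $x\ge6\mu$. A union bound over the $O(d^{2k})$ pairs $(R_1,R_2)$ gives both versions of the claim. ∎

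## A Proof of the upper bound on the spheres

We treat $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$ together. Complex Gaussian vectors are circularly symmetric. Equivariance refers to $O(d)$ or $U(d)$.

### A.1 Preliminaries

Let $H_i\subset(\mathbb K^d)^{\otimes i}$ consist of the symmetric tensors if $\mathbb K=\mathbb C$, and of the symmetric traceless tensors if $\mathbb K=\mathbb R$. These representations are irreducible. Set $H=H_k$ and $D=\dim H\asymp d^k$, and let $P$ be the projection onto $H$.

The polynomials $\langle\psi,u^{\otimes k}\rangle$, $\psi\in H$, are the admissible ones in the complex case and the degree-$k$ harmonics in the real case. Their squared $L^2$ norm is $\gamma|\psi|^2$, with $\gamma\asymp1$. We identify a space $V$ of such polynomials with a subspace of $H$.

For $A\in\operatorname{End}(H)$, let $f_A(u)=\langle u^{\otimes k},Au^{\otimes k}\rangle$. Then $f_I$ is constant and $\mathbb Ef_A=\gamma\operatorname{Tr}A$. Splitting $A$ into its Hermitian and anti-Hermitian parts gives
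$$
\gamma^2\varphi(V)^2=\sup\{\operatorname{Var}f_A:A\in\operatorname{End}(V),\ \|A\|_F=1\}.
$$

Let $\tau_i:\operatorname{End}(H)\to\operatorname{End}(H_i)$ be the partial trace over the last $k-i$ factors. Its adjoint is $\tau_i^*B=P(B\otimes I)P$. Let $\mathcal L_i$ be the range of $\tau_i^*$. These spaces increase with $i$, contain $I$, are closed under adjoints, and have dimension at most $d^{2i}$.

**Lemma 1.** *Let $\mathsf S$ be the identity if $\mathbb K=\mathbb C$, and the symmetrization over all $2i$ indices if $\mathbb K=\mathbb R$. Then $\mathbb E|f_A|^2\asymp\sum_{i=0}^k\|\mathsf S\tau_iA\|_F^2$.*

*Proof.* By homogeneity, replacing $u$ by a standard Gaussian vector $g$ changes the left side by a factor $\asymp1$. In the Wick expansion of $f_A(g)$, contractions within one copy of $g^{\otimes k}$ vanish, by circular symmetry or by tracelessness. Therefore
$$
f_A(g)=\sum_{i=0}^k(k-i)!\binom ki^2:\!\langle g^{\otimes i},(\tau_iA)g^{\otimes i}\rangle\!:\ .
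$$
The Wick products are orthogonal. The $i$-th has squared norm $i!^2\|\tau_iA\|_F^2$ over $\mathbb C$ and $(2i)!\|\mathsf S\tau_iA\|_F^2$ over $\mathbb R$. ∎

We use the Pieri and Newell–Littlewood rules [Koi89] in the following form. For large $d$ and $l\le k$,
$$
\operatorname{End}(H_l)\cong E_0\oplus\dots\oplus E_l .
$$
For $U(d)$, $E_i$ is irreducible with highest weight $(i,0,\dots,0,-i)$. For $O(d)$, it is the sum of the irreducibles with diagrams $(2i-b,b)$, $0\le b\le i$. A constituent of $E_i$ occurs in $\operatorname{End}((\mathbb K^d)^{\otimes l})$ only if $i\le l$.

In particular, $\operatorname{End}(H)$ is multiplicity-free. Equivariant linear maps on it therefore commute, and have at most $(k+1)^2$ distinct eigenvalues.

**Lemma 2.** *For $r\le k$, let $\mathcal T=d^{r-k}\tau_r^*\tau_r$, and let $\Pi$ be the orthogonal projection onto $\mathcal L_r$.*

*(a) The map $\mathcal T$ is completely positive, and $\|\Pi A\|\le C\|\mathcal TA\|\le C\|A\|$.*

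*(b) If $2j\le k$, then $\mathcal L_j\mathcal L_j\subset\mathcal L_{2j}$.*

*Proof.* We first show that
$$
\|\tau_i^*B\|_F^2\ge c\,d^{k-i}\|B\|_F^2,\qquad B\in\operatorname{End}(H_i). \tag{3}
$$
Let $P_{\rm s}$ be the projection onto symmetric tensors. Expanding it into permutations gives
$$
\|P_{\rm s}(B\otimes I)P_{\rm s}\|_F^2=k!^{-2}\sum_{\pi,\pi'}\operatorname{Tr}\big(\pi(B\otimes I)\pi'(B^*\otimes I)\big).
$$
Each term is a power of $d$ times the squared norm of a partial trace of $B$. The identity term is $d^{k-i}\|B\|_F^2$. This proves (3) over $\mathbb C$.

Over $\mathbb R$, the projection $Z=P_{\rm s}-P$ has rank at most $d^{k-2}$. By Schur's lemma, its partial trace compressed to $H_i$ is a scalar of size $O(d^{k-i-2})$. Hence $Z(B\otimes I)$ and $(B\otimes I)Z$ have squared Frobenius norm $O(d^{k-i-2})\|B\|_F^2$, and (3) follows.

The map $\mathcal T$ is a completely positive contraction in operator norm. It is self-adjoint with range $\mathcal L_r$, and by (3) its nonzero eigenvalues $\mu$ are at least $c$. Thus
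$$
\Pi=\mathrm{Id}-\prod_\mu(\mathrm{Id}-\mathcal T/\mu)
$$
is a polynomial in $\mathcal T$ with bounded degree, bounded coefficients and no constant term. This proves (a).

By (3), $\tau_i^*$ is injective, so $\mathcal L_i=E_0\oplus\dots\oplus E_i$. The span of $\mathcal L_j\mathcal L_j$ is an equivariant image of a subrepresentation of $\operatorname{End}((\mathbb K^d)^{\otimes2j})$. This proves (b). ∎

The next lemma combines a standard convex comparison with Gaussian decoupling.

**Lemma 3.** *Suppose that, given $\psi_1,\dots,\psi_{t-1}$, the vector $\psi_t$ has law $\mathsf N(0,\Gamma_t)$, where $\Gamma_t\preceq\Omega$ for a deterministic $\Omega$. Let $g_t,g_t'$ be independent $\mathsf N(0,\Omega)$ vectors. For convex $F$,*
$$
\mathbb EF\big((\psi_t)\big)\le\mathbb EF\big((g_t)\big),\qquad
\mathbb EF\big((\psi_s\psi_t^*-\delta_{st}\Gamma_t)\big)\le\mathbb EF\big((g_sg_t^*-\delta_{st}\Omega)\big).
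$$
*If $F$ is a seminorm, the last quantity is at most $2\,\mathbb EF\big((g_sg_t'^*)\big)$.*

*Proof.* Given all the $\psi_t$, draw independent $\eta_t\sim\mathsf N(0,\Omega-\Gamma_t)$. Then the vectors $g_t=\psi_t+\eta_t$ are i.i.d. $\mathsf N(0,\Omega)$. The arguments on the left are the conditional expectations of those on the right, so Jensen's inequality applies.

For the last claim, use Jensen's inequality to replace $\delta_{st}\Omega$ by $g'_sg_t'^*$. Then substitute $(g\pm g')/\sqrt2$ for $g$ and $g'$. ∎

We also use two bounds for Gaussian matrices. A standard $a\times b$ Gaussian matrix has $\mathbb E\|X\|^2\lesssim a+b$. For any centered $a\times b$ matrix with jointly Gaussian entries, the norm bound of [BBvH23] gives
$$
\mathbb E\|X\|\lesssim\sigma_X+v_X\log^{3/2}(a+b), \tag{4}
$$
where
$$
\sigma_X^2=\max(\|\mathbb EXX^*\|,\|\mathbb EX^*X\|),\qquad v_X^2=\sup_{\|M\|_F=1}\mathbb E|\langle M,X\rangle|^2 .
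$$

### A.2 Restoring the partial traces

**Lemma 4.** *There is $\epsilon_0=\epsilon_0(k)>0$ with the following property. If $Q$ is an orthogonal projection on $H$ with $\|\mathcal TQ\|\le\epsilon_0$, then there is an operator $\Gamma$ with*
$$
0\preceq\Gamma\preceq 2I/D,\qquad \Gamma Q=0,\qquad \Pi\Gamma=I/D .
$$

*Proof.* For Hermitian $X\in\mathcal L_r$, let $\mathcal NX=\Pi(QX+XQ-QXQ)$. The Cauchy–Schwarz inequality for completely positive maps gives $\|\mathcal T(QZ)\|\le\|\mathcal TQ\|^{1/2}\|Z\|$. By Lemma 2(a),
$$
\|\mathcal NX\|\le C\sqrt{\epsilon_0}\,\|X\|\le\|X\|/2
$$
for small $\epsilon_0$. Thus $X=\sum_{l\ge0}\mathcal N^lI$ satisfies $\|X-I\|\le1$ and $X-\mathcal NX=I$. Take $\Gamma=(I-Q)X(I-Q)/D$. ∎

### A.3 Proof of Theorem 1(a)

If $5j\ge k$, then $m\le d^{k-2j}$ implies $m^2\le d^{k+j}$, and the claim for $j$ follows from the claim for $j-1$. So assume that $5j<k$. Set
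$$
r=k-2j-1\ge2j,\qquad \delta=m/d^{k-2j}.
$$
We take $\delta$ below a small constant and $d$ large.

Let $\mathcal B$ be an orthogonal basis of $\mathcal L_j$ that contains $I$, normalized by $\|B\|_F^2=D$. Let $L=|\mathcal B|\le d^{2j}$. By Schur's lemma,
$$
\sum_{B\in\mathcal B}BB^*=\sum_{B\in\mathcal B}B^*B=LI .
$$

**Step 1: The construction.** For $t=1,\dots,m$, let $Q_t$ be the projection onto $\operatorname{span}\{B\psi_s:s<t,\ B\in\mathcal B\}$. If $\|\mathcal TQ_t\|\le\epsilon_0$, take $\Gamma_t$ from Lemma 4. Otherwise take $\Gamma_t=I/D$. Draw $\psi_t\sim\mathsf N(0,\Gamma_t)$. In both cases,
$$
\Gamma_t\preceq2I/D,\qquad \Pi\Gamma_t=I/D. \tag{5}
$$
We may therefore apply Lemma 3 with $\Omega=2I/D$, either on $H$ or on the full tensor space. Let $Y$ be the matrix with the $mL$ columns $B\psi_t$.

**Step 2: Bounding $\mathcal T(YY^*)$.** Put $\rho=\sum_t\psi_t\psi_t^*$, so that $YY^*=\sum_BB\rho B^*$. The map $X\mapsto\sum_BBXB^*$ is completely positive with norm $L$. It is equivariant, so it commutes with $\mathcal T$. Hence
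$$
\|\mathcal T(YY^*)\|\le L\,d^{r-k}\|\tau_r\rho\|.
$$
Now $\tau_r\rho=WW^*$, where $W$ is the $d^r\times md^{k-r}$ matrix formed by the entries of the $\psi_t$. Lemma 3 gives $\mathbb E\|W\|^2\lesssim(d^r+md^{k-r})/D$, and so
$$
\mathbb E\|\mathcal T(YY^*)\|\lesssim d^{-2}+\delta. \tag{6}
$$

**Step 3: Bounding the Gram matrix.** By (5) and Lemma 2(b), we have $\operatorname{Tr}(\Gamma_tB^*B')=\delta_{BB'}$ for $B,B'\in\mathcal B$. Let $G,G'$ be independent matrices built like $Y$ from i.i.d. $\mathsf N(0,I/D)$ vectors in $H$. Lemma 3 gives
$$
\mathbb E\|Y^*Y-I\|\le2\Delta,\qquad \Delta:=\mathbb E\|G^*G-I\|\le2\,\mathbb E\|G^*G'\|.
$$
Condition on $G$ and set $X=G^*G'$. The parameters in (4) are bounded as follows.

- We have $\mathbb EXX^*=(mL/D)\,G^*G$.
- The matrix $\mathbb EX^*X$ is block diagonal. Its norm is the supremum of $\operatorname{Tr}(GG^*BB^*)/D$ over $B\in\mathcal L_j$ with $\|B\|_F^2=D$. Since $BB^*\in\mathcal L_r$, this is at most $\|\Pi(GG^*)\|\lesssim\|\mathcal T(GG^*)\|$.
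- If $M$ has columns $a_{t,B}$, then
$$
\mathbb E|\langle M,X\rangle|^2=\frac1D\sum_t\Big|\sum_BB^*Ga_{t,B}\Big|^2\le\frac LD\|G\|^2\|M\|_F^2.
$$

The bound (6) also holds for $G$. Moreover, $mL/D\lesssim\delta$, $L/D\lesssim1/d$ and $\mathbb E\|G\|^2\le1+\Delta$. Thus (4) gives
$$
\Delta\lesssim\big(\sqrt\delta+d^{-1/2}\log^{3/2}d\big)\sqrt{1+\Delta},
$$
so $\Delta$ is as small as we wish. By Markov's inequality, with probability at least $3/4$,
$$
\|Y^*Y-I\|\le1/2,\qquad\|\mathcal T(YY^*)\|\le\epsilon_0/2. \tag{7}
$$

On this event $Q_t\preceq2YY^*$ for every $t$, so the first option in Step 1 is always used. Since $\mathcal L_j$ is closed under adjoints, we obtain
$$
\tau_i(\psi_s\psi_t^*)=0\quad(s\ne t,\ i\le j),\qquad \tfrac12\le|\psi_t|^2\le\tfrac32. \tag{8}
$$

**Step 4: Bounding the remaining partial traces.** For $0\le i<k$, put $p=d^i$ and $q=d^{k-i}$. Define
$$
\Theta_i(a)=\sum_{s,t}a_{st}\,\tau_i(\psi_s\psi_t^*-\delta_{st}\Gamma_t),\qquad a\in\mathbb K^{m\times m},
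$$
and let $\|\Theta_i\|$ be its norm with respect to the Frobenius norms. Lemma 3 on the full tensor space gives
$$
\mathbb E\|\Theta_i\|\lesssim\frac1D\,\mathbb E\Big\|\sum_{e=1}^qX_e\otimes X'_e\Big\|,
$$
where the $X_e,X_e'$ are independent standard $p\times m$ Gaussian matrices.

Condition on the $X_e$. The parameters in (4) are
$$
\sigma^2=\max\Big(m\Big\|\sum_eX_eX_e^*\Big\|,\ p\Big\|\sum_eX_e^*X_e\Big\|\Big),\qquad
v^2=\big\|(\langle X_e,X_f\rangle)_{e,f}\big\|.
$$
They satisfy $\mathbb E\sigma^2\lesssim(m^2+p^2)q$ and $\mathbb Ev^2\lesssim pm+q\lesssim D^2/d$. Therefore
$$
(\mathbb E\|\Theta_i\|)^2\lesssim1+m^2/d^{k+i}. \tag{9}
$$
For $i\le j$ we only need the diagonal terms. Lemma 3 gives
$$
\mathbb E\sum_t\|\tau_i(\psi_t\psi_t^*-\Gamma_t)\|_F^2\lesssim\frac{mp^2q}{D^2}\lesssim\frac{md^j}{d^k}\le1. \tag{10}
$$

**Step 5: Concluding.** By Markov's inequality, there is an outcome on which (7) holds, and on which (9) and (10) hold without expectations and with larger constants. Let $V=\operatorname{span}(\psi_t)$, which has dimension $m$ by (8).

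Any $A\in\operatorname{End}(V)$ with $\|A\|_F=1$ can be written as $\sum a_{st}\psi_s\psi_t^*$ with $\|a\|_F\le2$. Put $A'=A-(\operatorname{Tr}a)I/D$. Since $f_I$ is constant, Lemma 1 gives
$$
\operatorname{Var}f_A\le\mathbb E|f_{A'}|^2\lesssim\sum_{i=0}^k\|\tau_iA'\|_F^2 .
$$
The term $i=k$ is $O(1+m/D)=O(1)$. For $i<k$,
$$
\tau_iA'=\Theta_i(a)+\sum_ta_{tt}\,\tau_i(\Gamma_t-I/D).
$$

By (5), the last sum vanishes if $i\le r$. If $i>r$, its squared norm is $O(m/d^i)=O(1)$, because $\|\tau_i(\Gamma_t-I/D)\|_F\lesssim d^{-i/2}$.

For $i\le j$, we have $\|\Theta_i(a)\|_F=O(1)$ by (8), (10) and Cauchy–Schwarz. For $i>j$, the bound (9) gives $\|\Theta_i(a)\|_F^2\lesssim1+m^2/d^{k+j+1}$. Summing over $i$ completes the proof. ∎

## B Proofs of the lower bounds

### B.1 The complex sphere

Let $\psi_1,\dots,\psi_m$ be an orthonormal basis of $V\subset H$, and write $\varphi=\varphi(V)$. View $\psi_s$ as a $d^j\times d^{k-j}$ matrix $M_s$. The squared Hilbert–Schmidt norm of $\tau_j$ restricted to $\operatorname{End}(V)$ is
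$$
\sum_{s,t}\|M_sM_t^*\|_F^2=\Big\|\sum_sM_s^*M_s\Big\|_F^2\ge\frac{m^2}{d^{k-j}}, \tag{11}
$$
because the matrix in the middle has trace $m$ and size $d^{k-j}$.

For traceless $A\in\operatorname{End}(H)$, Lemma 1 gives $\|\tau_jA\|_F^2\lesssim\operatorname{Var}f_A$. On the traceless part of $\operatorname{End}(V)$, the map $\tau_j$ therefore has norm $O(\varphi)$. Its rank is at most $d^{2j}$, so this part contributes $O(d^{2j}\varphi^2)$ to (11).

The remaining unit direction is
$$
\frac{P_V}{\sqrt m}=\frac{P_V-mI/D}{\sqrt m}+\frac{\sqrt m}{D}I,
$$
where $P_V$ is the projection onto $V$. The first summand is traceless, and its quadratic form has variance $O(\varphi^2)$. The image of the second under $\tau_j$ has squared norm $O(m/d^j)$. Altogether,
$$
\frac{m^2}{d^{k-j}}\lesssim d^{2j}\varphi^2+\frac m{d^j}.
$$
If $m\ge Cd^{k-2j}$, the last term is absorbed into the left side. This gives $\varphi^2\gtrsim m^2/d^{k+j}$. ∎

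### B.2 The real sphere and the hypercube

Fix a point $e$ of the domain and let $t=\langle e,u\rangle/d$. We construct a function $h(t)$ that has a mean bounded from below and defines a bilinear form of low rank on admissible polynomials.

**Step 1: Separation of variables.** The admissible polynomials are spanned by the functions $t^pY$ with $Y\in\mathcal Y_l$ and $p+l\le k$, where $\dim\mathcal Y_l\le d^l$. For $Y\in\mathcal Y_l$ and $Y'\in\mathcal Y_{l'}$,
$$
\mathbb E[YY'\mid t]=\delta_{ll'}\,c(Y,Y')\,q_l(t),\qquad q_l(t)=\prod_{i=0}^{l-1}(b_i^2-t^2). \tag{12}
$$

On the sphere, $\mathcal Y_l$ consists of the homogeneous harmonic polynomials of degree $l$ on $e^\perp$, and $b_i=1$.

On the hypercube, change signs so that $e=(1,\dots,1)$. Then $\mathcal Y_l$ consists of the homogeneous multilinear polynomials of degree $l$ annihilated by $\sum_a\partial_a$, and $b_i=1-2i/d$. The spanning property is Blekherman's decomposition. Formula (12) is the orthogonality of these polynomials under exchangeable measures, with $q_l$ proportional to $\mathbb E[\prod_{i\le l}(u_{2i-1}-u_{2i})^2\mid t]$. Both are proved in [FM19].

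**Step 2: The test function.** Put $q=q_{k-j+1}$ and $\mathcal W=\{qf:\deg f\le2j-2\}$. Let $h$ be the component of the constant $1$ orthogonal to $\mathcal W$ in $L^2$ of the law of $t$. Then $\deg h\le2k$ and $\mathbb Eh=\|h\|_{L^2}^2$.

The moments of $\sqrt d\,t$ converge to the Gaussian moments. By equivalence of norms on polynomials of degree at most $2k$, the coefficient of $t^p$ in $h$ is $O(d^{p/2}\|h\|_{L^2})$.

Since $(1-h)/q$ is a polynomial of degree at most $2j-2$, the Taylor series of $1/q$ and $h/q$ have the same coefficient of $t^{2j}$. For $1/q$ this coefficient is at least $1$. For $h/q$ it is $O(d^j\|h\|_{L^2})$. Hence
$$
\|h\|_{L^2}\gtrsim d^{-j}. \tag{13}
$$

If $l>k-j$ and $p,p'\le k-l$, then $t^{p+p'}q_l\in\mathcal W$. By (12), the functions $t^pY$ with $l>k-j$ lie in the kernel of the form $(f,f')\mapsto\mathbb E[hff']$ on admissible polynomials. This form therefore has rank at most $R=C_0d^{k-j}$.

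**Step 3: Concluding.** Let $V$ have dimension $m\ge2R$, and set $T_e=\mathbb E_u[h(t)zz^{\mathsf T}]$. For uniform $e$, the law of $t$ does not depend on $u$, so $\mathbb E_e\operatorname{Tr}T_e=m\,\mathbb Eh$. Choose $e$ such that $T=T_e$ has $\operatorname{Tr}T\ge m\|h\|_{L^2}^2$.

Let $A=T-(\operatorname{Tr}T)I/m$. Since $T$ has rank at most $R$,
$$
\|A\|_F^2\ge(\operatorname{Tr}T)^2\Big(\frac1R-\frac1m\Big)\ge\frac{m^2\|h\|_{L^2}^4}{2R}.
$$
On the other hand, $A$ is traceless, so
$$
\|A\|_F^2=\langle A,T\rangle=\mathbb E[h\,z^{\mathsf T}Az]\le\|h\|_{L^2}\,\varphi(V)\,\|A\|_F .
$$
Together with (13), this gives $\varphi(V)^2\ge m^2\|h\|_{L^2}^2/(2R)\gtrsim m^2/d^{k+j}$. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

Rescale so that $\lambda=1$ and $\operatorname{Tr}\Sigma\le1$, and write $\varphi=\varphi(V)$. Let $x_i=\Sigma^{1/2}z(u_i)$, and set
$$
R_l=\Big(I+\sum_{i\le l}x_ix_i^{\mathsf T}\Big)^{-1},\qquad M_l=\Sigma^{1/2}R_l\Sigma^{1/2},\qquad s_l=\mathbb E\operatorname{Tr}M_l\le1.
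$$
Averaging over the prior gives $\mathbb E\mathcal R_{\rm test}=\sigma^2(1+s_n)$ and $\mathbb E\mathsf R_n=\sigma^2n\lambda_*$. With $g_*=1/(n\lambda_*)$, we thus have
$$
e_n=g_*(1+s_n)-1,\qquad F(g_*)=1,\qquad F(g):=g\big(1+\operatorname{Tr}\Sigma(I+ng\Sigma)^{-1}\big).
$$
Note that $F'\ge1$.

Put $x=x_n$, $R_-=R_{n-1}$ and $S=x^{\mathsf T}R_-x$. Let $\omega=1/(1+S)$ and $g=\mathbb E\omega\ge1/2$. By the Sherman–Morrison formula and exchangeability,
$$
I=\mathbb ER_n+n\,\mathbb E[\omega\,xx^{\mathsf T}R_-]. \tag{14}
$$
Equivalently,
$$
I-(I+ng\Sigma)\,\mathbb ER_-=n\,\mathbb E[(\omega-g)xx^{\mathsf T}R_-]-\mathbb E(R_--R_n). \tag{15}
$$
Since $\mathbb ES=s_{n-1}$, we also have
$$
\Lambda:=g(1+s_{n-1})-1=-\operatorname{Cov}(\omega,S)=\mathbb E\frac{(S-s_{n-1})^2}{(1+s_{n-1})(1+S)}. \tag{16}
$$
The matrix $R_--R_n$ is positive semidefinite with trace at most $1$. By hypercontractivity, $\|z^{\mathsf T}Az\|_{L^2}\lesssim\operatorname{Tr}A$ for $A\succeq0$.

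### C.2 The upper bound

**Step 1: Variance bounds.** Let $T_l=\operatorname{Tr}M_l^2$, which is nonincreasing in $l$. Let $\mathbb E_l$ denote expectation given the first $l$ samples. By Cauchy–Schwarz,
$$
\mathbb E_l[\operatorname{Tr}M_l-\operatorname{Tr}M_{l+1}]=\mathbb E_z\frac{z^{\mathsf T}M_l^2z}{1+z^{\mathsf T}M_lz}\ge\frac{T_l^2}{\mathbb E_z[z^{\mathsf T}M_l^2z\,(1+z^{\mathsf T}M_lz)]}\ge cT_l .
$$
Summing gives $\mathbb E_l\sum_{i\ge l}T_i\le C$. It follows that
$$
\mathbb E\Big(\sum_iT_i\Big)^2\le2\,\mathbb E\sum_lT_l\,\mathbb E_l\sum_{i\ge l}T_i\lesssim1 .
$$
By monotonicity, $\mathbb ET_l^2\lesssim(l+1)^{-2}$. In particular, $0\le s_{n-1}-s_n\le\mathbb ET_{n-1}\lesssim1/n$.

Let $N$ be deterministic, commute with $\Sigma$, and satisfy $0\preceq N\preceq2I$. Given $R_-$, the variable $x^{\mathsf T}R_-Nx$ has variance at most $4\varphi^2T_{n-1}$ and mean $\operatorname{Tr}M_{n-1}N$. For $n\ge2$, the Efron–Stein inequality bounds the variance of this mean by $Cn\,\mathbb ET_{n-2}^2$. Hence
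$$
\operatorname{Var}(x^{\mathsf T}R_-Nx)\lesssim\eta:=(1+\varphi^2)/n. \tag{17}
$$

**Step 2: The fixed point.** Taking $N=I$ gives $\operatorname{Var}\omega\le\operatorname{Var}S\lesssim\eta$, and so $\Lambda\lesssim\eta$.

Next take $N=n\Sigma(I+ng\Sigma)^{-1}$. Multiply (15) on the left by $N/n$ and take the trace. By (17),
$$
\operatorname{Tr}\Sigma(I+ng\Sigma)^{-1}-s_{n-1}=\operatorname{Cov}(\omega,x^{\mathsf T}R_-Nx)+O(1/n)=O(\eta).
$$
Thus $F(g)=1+O(\eta)$, and $g-g_*=O(\eta)$. We conclude that $e_n=\Lambda+O(\eta)=O(\eta)$.

### C.3 The lower bound

**Step 1: Choosing the kernel.** Let $\kappa^2$ be the maximum of $\operatorname{Var}(z^{\mathsf T}Qz)/\operatorname{rank}Q$ over nonzero orthogonal projections $Q$. Suppose that $A\succeq0$ has eigenvalues $a_1\ge\dots\ge a_m$, and set $a_{m+1}=0$. Writing $A$ as a combination of nested spectral projections gives
$$
\operatorname{Var}(z^{\mathsf T}Az)^{1/2}\le\kappa\sum_i(a_i-a_{i+1})\sqrt i\le\kappa\sum_i\frac{a_i}{\sqrt i}\le\kappa\|A\|_F\sqrt{1+\log m}.
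$$
Splitting a symmetric matrix into its positive and negative parts, we obtain $\kappa^2\ge\varphi^2/(2+2\log m)$.

Take a maximizing $Q$, and set $n=\operatorname{rank}Q$ and $\Sigma=Q/n$. We work in the range of $Q$, where $n\Sigma=I$. Then $\operatorname{Var}|x|^2=\kappa^2/n$.

**Step 2: The bias dominates $\Lambda$.** The fixed point equation becomes $g_*(1+g_*)=1$, so $e_n=g_*(s_n-g_*)$. Taking the trace in (14) gives $g=s_n$. Since $s_{n-1}\le s_n+1/n$, equation (16) yields
$$
(s_n-g_*)(1+s_n+g_*)=s_n(1+s_n)-1\ge\Lambda-1/n .
$$
Therefore $e_n\ge\Lambda/6-1/n$.

**Step 3: Bounding $\Lambda$ from below.** By (16), we have $\operatorname{Var}\omega\le\Lambda$ and $\mathbb E|S-s_{n-1}|\le2\sqrt\Lambda$.

The variable $\bar S=\mathbb E[S\mid x]=x^{\mathsf T}(\mathbb ER_-)x$ is a polynomial in $u$ of degree at most $2k$. By hypercontractivity, the $L^1$ and $L^2$ norms of $\bar S-s_{n-1}$ are comparable. Hence $\operatorname{Var}\bar S\lesssim\Lambda$.

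Now test (15) against two unit vectors. Hölder's inequality with exponents $(2,4,4)$ and the bound $\mathbb E(R_--R_n)\preceq I/n$ give
$$
\|I-(1+g)\mathbb ER_-\|\lesssim\sqrt\Lambda+1/n .
$$
Since $|x|^2=(1+g)\bar S+x^{\mathsf T}(I-(1+g)\mathbb ER_-)x$ and $\mathbb E|x|^4\lesssim1$, we get
$$
\kappa^2/n=\operatorname{Var}|x|^2\lesssim\Lambda+n^{-2}.
$$
Combining the three steps gives $ne_n\ge c\varphi^2/(1+\log m)-C$. ∎
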